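# Supervised autoencoders without a bottleneck: The sample cost of reconstruction

Claude

*Autonomous unpublished manuscript*

## Abstract

A supervised autoencoder (SAE) predicts its targets and reconstructs its inputs from a shared hidden layer. Its generalization guarantee was proved for a narrow linear layer, but it is also used with far more ReLU units than inputs, where copying the input is trivial. We ask what reconstruction does in that regime. We show that it cancels weight decay on the encoder and leaves a spectral-norm constraint in its place, at a polynomial cost in labels. On standard Gaussian inputs in $d$ dimensions, a wide network with weight decay learns a single neuron, or a linear function, from $\Theta(d)$ labels. If it must also reconstruct the input distribution, it needs $\Theta(d^{3/2}/\sqrt{\log d})$ labels with biases and $\Theta(d^2)$ without. Below these thresholds every minimizer predicts an almost constant function. The quadratic lower bound also holds on a purely supervised i.i.d. problem, for every choice of weight decay. Reweighting the decay on the prediction head restores the linear rate.

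## 1 Introduction

A network with more parameters than examples can fit its training set in many ways, and its performance on new data depends on which fit the objective prefers. For one hidden layer of ReLUs, the preference created by weight decay is well understood. It controls Frobenius norms and gives generalization bounds that do not depend on the width [1, 2]. In particular, a single neuron on Gaussian inputs in $\mathbb R^d$ is learned from $O(d)$ examples.

Auxiliary tasks are a second way to shape this preference [3]. Le, Patterson and White [4] study the task of reconstructing the input. They prove uniform stability for linear SAEs, and report that reconstruction never harms performance in their experiments. They note that a linear SAE needs fewer hidden units than inputs, since otherwise it can copy them. Yet their ReLU experiments use up to ten thousand hidden units for 1024 inputs, and $2d$ ReLUs already copy the input, because $x=x_+-(-x)_+$. What does reconstruction do to a network with room to spare?

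Earlier analyses do not settle this. Reconstruction can help by ruling out representations [5], and it can hurt when a narrow code favors features irrelevant to the labels [6]. Transfer from auxiliary labels has been analyzed in terms of shared capacity, task similarity and noise [7, 8]. A wide SAE faces no competition for capacity, since it can give each task its own units. One might therefore expect reconstruction to have no effect.

In this work, we show that it changes the order of the sample complexity. The identity map has many equally cheap representations, one for each tight frame, and the network can choose among them after seeing the labels. Reconstruction thus pays for about $d^2$ adjustable weights that are then available for memorization. To our knowledge, the results are (a) the first matching upper and lower bounds on the sample complexity of a nonlinear SAE and (b) the first proof that adding reconstruction to a network of unrestricted width can cost a polynomial factor in labels.

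## 2 Wide supervised autoencoders and weight decay

We observe i.i.d. examples $(x_1,y_1),\dots,(x_t,y_t)\in\mathbb R^d\times\mathbb R$. An SAE of width $k$ has an encoder $F\in\mathbb R^{k\times d}$, a prediction head $W_p\in\mathbb R^{1\times k}$ and a decoder $W_r\in\mathbb R^{d\times k}$. Its prediction and reconstruction are

$$f(x)=W_p(Fx+b)_++c_p,\qquad g(x)=W_r(Fx+b)_++c_r .$$

The network is *bias-free* if $b,c_p,c_r$ are fixed at zero, as in the formal model of [4]. Otherwise the biases are trained and not penalized. Given a measure $\nu$ of inputs to reconstruct, a reconstruction weight $\lambda$ and a weight decay $\eta>0$, the objective is

$$L=\frac1t\sum_{i=1}^t(f(x_i)-y_i)^2+\lambda\int\|g(x)-x\|^2d\nu+\frac\eta2\left(\|F\|_F^2+\|W_p\|^2+\|W_r\|_F^2\right).\tag{1}$$

We write $L=L_p+\eta J$, where $L_p$ is the first term, and put $\kappa=\lambda/\eta$. The plain network (NN) has $\lambda=0$ and no decoder.

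A network is *trained* if its objective is within $\eta/d^2$ of the infimum over all widths. The tolerance avoids any question of whether the infimum is attained. The test error is $\operatorname{err}(f)=\mathbb E|f(x)-y|$. We also use

$$N=\|W_p\|\,\|F\|_{\rm op},$$

which bounds the Lipschitz constant of $f$.

## 3 Sample complexity bounds for wide SAE

In this section, we determine how many labels a trained SAE needs. Two existing approaches come close, and we first explain what they leave open.

The first treats the SAE as a multi-output network. Weight decay then acts as a group lasso over units and encourages tasks to share them [9]. On units already used by other tasks, the penalty for one task is approximately quadratic [10, 11]. Nakhleh, Shenouda and Nowak [11] conclude that each task approximately solves a kernel problem, with a kernel determined by the optimal units. This is the closest earlier account of our mechanism. It does not give a sample complexity, because that kernel depends on the labels. The dependence matters here: ridge regression learns a linear target from $O(d)$ examples, while the SAE will not.

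The second approach bounds the capacity of a function class. Networks with bounded spectral norms can shatter $\tilde\Omega(d^2)$ points of norm $\sqrt d$ [12], and spectral control is weaker than Frobenius control [13]. Such results concern the worst member of a class. They neither connect that class to reconstruction nor show that a given training rule fails on a simple target. We therefore analyze the minimizers of (1) directly.

**Primary Result**

We use targets that the plain network learns easily.

**Assumption 1.** *The inputs are $\mathcal N(0,I_d)$, and $y=f^*(x)=\sum_{j=1}^m a_j(u_j\cdot x)_+$, where $\|u_j\|=1$, $m\le d/2$ and $\sum_j|a_j|\le2$.*

This includes $(u\cdot x)_+$, $|u\cdot x|$ and $u\cdot x$. Let $\operatorname{err}_0=\min_c\mathbb E|y-c|$ be the error of the best constant.

**Assumption 2.** *Training follows one of the three rows below. The last column defines $t^*$.*

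| Model | Reconstruction | $t^*$ |
|---|---|---|
| NN, with or without biases | none | $d$ |
| SAE with biases | $\nu=\mathcal N(0,I_d)$ and $4\le\kappa\le d^{10}$ | $d^{3/2}/\sqrt{\log d}$ |
| Bias-free SAE | $\kappa\ge4$, and either $\nu=\mathcal N(0,I_d)$, or $\nu=\frac1{2t}\sum_i(\delta_{x_i}+\delta_{-x_i})$ with $t\ge16d$ | $d^2$ |

The condition $\kappa\ge4$ keeps weight decay from switching the decoder off. Gaussian $\nu$ corresponds to unlimited unlabeled data. The other choice uses no extra data: it reconstructs each training input and its negative.

**Theorem 1.** *For each $\epsilon\in(0,1)$ there are $c_\epsilon,C_\epsilon,d_\epsilon>0$ such that, under Assumptions 1–2 and for $d\ge d_\epsilon$, the following hold with probability at least $1-\epsilon$.*

*(a) If $t\le c_\epsilon t^*$, every trained network has an $\epsilon$-Lipschitz predictor, and $\operatorname{err}(f)\ge\operatorname{err}_0-\epsilon$.*

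*(b) If $t\ge C_\epsilon t^*$ and $\eta\le c_\epsilon$, every trained network has $\operatorname{err}(f)\le\epsilon$.*

**Remark:** The NN row is standard and is included for comparison. In the other rows, a wide range of sample sizes suffices for the NN while the SAE does essentially no better than a constant. The proof compares only with networks of $O(d^2)$ units, so the theorem also holds at any fixed width above a constant multiple of $d^2$.

The cause is an exact identity. Let $F_j$ be the rows of $F$ and $r_j$ the columns of $W_r$.

**Proposition 1.** *(i) Let the network be bias-free, and let $\nu$ be any finite measure invariant under $x\mapsto-x$. Suppose $S=\int xx^\top d\nu$ is finite and $\kappa S\succeq2I$. Put $T=I-(\kappa S)^{-1}$ and $\Delta=J-2d+\operatorname{tr}(\kappa S)^{-1}$. Then*

$$\Delta=\kappa\int\|g(x)-Tx\|^2d\nu+\tfrac12\|W_r-F^\top\|_F^2+\tfrac12\|W_p\|^2.\tag{2}$$

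*(ii) Allow biases, and let $\nu=\mathcal N(0,I_d)$ and $\kappa\ge2$. Put $\tau=1-\frac1{2\kappa}$, $\Delta=J-d+\frac d{4\kappa}$ and $\pi_j=\Pr(F_j\cdot x+b_j>0)$. Then*

$$\Delta=\kappa\,\mathbb E\|g(x)-\tau x\|^2+\tfrac12\sum_j\Big[\pi_j\|r_j-F_j\|^2+(1-\pi_j)\big(\|r_j\|^2+\|F_j\|^2\big)\Big]+\tfrac12\|W_p\|^2.\tag{3}$$

*In both cases,*

$$\|W_p\|\le\sqrt{2\Delta},\qquad\|F\|_{\rm op}\le\sqrt2+\sqrt{2\Delta},\qquad N\le2\sqrt\Delta+2\Delta.\tag{4}$$

The term $\|F\|_F^2$ has disappeared from (2). What remains ties the decoder to the encoder, as in regularized linear autoencoders [14], and keeps the encoder close to a frame, much as Parseval networks do by design [15]. This identifies the regularizer acting on the predictor.

**Corollary 1.** *In case (i), let $\Omega(f)$ and $\|f\|_{\rm sp}$ be the infima of $\Delta$ and of $N$ over bias-free networks with predictor $f$. Then*

$$\Omega(f)\le\|f\|_{\rm sp}^2,\qquad\|f\|_{\rm sp}\le2\sqrt{\Omega(f)}+2\Omega(f).$$

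Representing a single neuron requires $N$ of constant order. We show that the labels can instead be memorized, using only irrelevant coordinates, with $N=O(\sqrt t/d)$. With biases, (3) charges a unit for being inactive, so only kinks far in the tails are nearly free. We memorize with such kinks at $N=O(t\sqrt{\log d}/d^{3/2})$. These two estimates give the two thresholds. Proofs are in Appendix A.

## 4 Purely supervised SAE: Harm and repair

We now take exactly the reconstruction term of [4]: $\lambda=1$, with $\nu$ the empirical distribution of the labeled inputs.

**An i.i.d. example.** Let $d=2D$ and $R\ge1$, and write $x=(z,z')\in\mathbb R^D\times\mathbb R^D$. With probability $1/2$, let $x=(z,0)$ with $z\sim\mathcal N(0,I_D)$. Otherwise let $x$ be uniform on the $2d$ points $R(\pm e_i,\pm e_i)$. The label is $y=|z_1|-|z_1'|$, which vanishes on those points.

**Theorem 2.** *For each $\epsilon\in(0,1/20)$ there are $c_\epsilon,C_\epsilon,d_\epsilon>0$ such that, for bias-free networks on this problem and $d\ge d_\epsilon$, the following hold with probability at least $1-\epsilon$.*

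*(a) If $64d\log d\le t\le c_\epsilon d^2$, and either $\eta\le c_\epsilon R^2/d^2$ or $\eta\ge d^2$, every trained SAE has $\operatorname{err}(f)\ge1/5$.*

*(b) If $t\ge C_\epsilon d\log d$ and $\eta\le c_\epsilon$, every trained NN has $\operatorname{err}(f)\le\epsilon$.*

For $R=d^3$, part (a) covers every $\eta>0$, so tuning the weight decay cannot help. For $R=\sqrt d$, the input covariance has bounded condition number, and (a) covers all $\eta\le c_\epsilon/d$.

**Restoring the linear rate.** The harm is limited, and one change to the objective removes it.

**Proposition 2.** *Let $y_i=f^*(x_i)$ with $f^*$ as in Assumption 1. The inputs, $\lambda$, $\eta$ and $\nu$ are arbitrary, and biases are optional. Replace $\|W_p\|^2$ in (1) by $\rho^2\|W_p\|^2$, where $\rho\ge1$. Every trained SAE satisfies*

$$\|W_p\|\,\|F\|_F\le\sqrt{36+24d/\rho},\qquad L_p\le3\rho\eta.$$

*For Gaussian inputs, $\rho=d$ and $\eta\le c_\epsilon/d$, Theorem 1(b) holds with $t^*=d$.*

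At $\rho=1$, reconstruction inflates the usual norm bound by at most $O(\sqrt d)$, which is a factor $O(d)$ in samples. Theorem 1 shows that this factor is attained. Proofs for this section are in Appendix B.

**What is not covered.** The results concern near-global minimizers with squared losses and one hidden layer. They do not describe early-stopped training, and do not contradict the classification experiments of [4]. For purely supervised training, we leave open both networks with biases and unsymmetrized Gaussian samples.

## 5 Conclusion

We asked what reconstruction does when an SAE has no bottleneck. It absorbs the weight decay on the encoder and leaves only spectral control. On Gaussian inputs, this raises the number of labels needed from order $d$ to order $d^{3/2}/\sqrt{\log d}$ with biases, and to order $d^2$ without. An auxiliary task can therefore be trivial to solve, compete for no capacity, and still cause polynomial negative transfer.

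# A Proof of Main Theorem

The letter $C$ denotes absolute constants that may change between occurrences. "With high probability" (w.h.p.) means with probability tending to one as $d\to\infty$, uniformly in the other parameters. We use standard facts about Gaussian concentration, nets, sub-Gaussian sums, symmetrization and contraction [19]. In particular, the singular values of an $n\times D$ standard Gaussian matrix with $n\le D$ lie in $\sqrt D\pm(\sqrt n+u)$ with probability at least $1-2e^{-u^2/2}$.

For the NN, set $\Delta=J$. If a network $\theta'$ interpolates the labels, then every trained network satisfies

$$L_p/\eta+\Delta\le\Delta(\theta')+d^{-2}.\tag{5}$$

Both halves of the theorem follow from suitable choices of $\theta'$.

**Part 1: The effect of reconstruction**

*Proof of Proposition 1.* In case (i), the odd part of $g$ is $\frac12W_rFx$. Hence $\int g\cdot S^{-1}x\,d\nu=\frac12\operatorname{tr}(W_rF)$. Expanding $g-x=(g-Tx)-(\kappa S)^{-1}x$ gives

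$$\kappa\int\|g-x\|^2d\nu=\kappa\int\|g-Tx\|^2d\nu-\operatorname{tr}(W_rF)+2d-\operatorname{tr}(\kappa S)^{-1}.$$

Adding the weight penalty proves (2).

Let $s=\sqrt{2\Delta}$. Then $\|W_p\|\le s$ and $\|W_r-F^\top\|_F\le s$. Odd and even functions are orthogonal under $\nu$, so $\Delta\ge2\|\frac12W_rF-T\|_F^2$, and $\|W_rF\|_{\rm op}\le2+s$. Consequently

$$\|F\|_{\rm op}^2=\|F^\top F\|_{\rm op}\le2+s+s\|F\|_{\rm op}.\tag{6}$$

This gives $\|F\|_{\rm op}\le\sqrt2+s$, and (4) follows.

In case (ii), let $\Pi=\operatorname{diag}(\pi_j)$. Gaussian integration by parts gives $\mathbb E[g(x)x^\top]=W_r\Pi F$. Expanding $g-x=(g-\tau x)-x/(2\kappa)$ yields

$$\kappa\,\mathbb E\|g-x\|^2=\kappa\,\mathbb E\|g-\tau x\|^2-\sum_j\pi_j\,r_j\cdot F_j+d-\frac d{4\kappa},$$

which proves (3). Bessel's inequality gives $\|W_r\Pi F-\tau I\|_F^2\le\Delta/\kappa\le s^2/4$. Convexity gives

$$\|\pi_jr_j-F_j\|^2\le\pi_j\|r_j-F_j\|^2+(1-\pi_j)\|F_j\|^2,$$

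so $\|W_r\Pi-F^\top\|_F\le s$. Thus (6) and (4) hold again. ∎

Conversely, a predictor can be completed to an SAE.

**Lemma 1.** *Let a network compute $f$, with $N=\|W_p\|\|F\|_{\rm op}$.*

*(i) Suppose it is bias-free. In case (i) of Proposition 1, some bias-free SAE has predictor $f$ and $\Delta=N^2$. For any $\nu$, some bias-free SAE has predictor $f$ and $J=2d+N^2$.*

*(ii) Suppose $b_j\ge\beta\|F_j\|$ for all $j$, where $\beta>0$. In case (ii), some SAE has predictor $f$ and $\Delta\le N^2+(\kappa+1)de^{-\beta^2/2}$.*

*Proof.* If $N=0$, start from no units. Otherwise multiply $(F,b)$ by a positive scalar, and divide $W_p$ by it, so that $\|F\|_{\rm op}^2=1/2$. Then $\frac12\|W_p\|^2=N^2$. Units added below get zero weight in the head.

(i) Let $G=(T-F^\top F)^{1/2}$. Stack $F,-F,G,-G$ into an encoder $E$, with decoder $E^\top$. Then $g(x)=Tx$, and (2) gives $\Delta=N^2$. Using $I$ in place of $T$ gives $g(x)=x$ and $\|E\|_F^2=2d$, so $J=2d+N^2$.

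(ii) Let $G=(\tau I-F^\top F)^{1/2}$, and give row $G_j$ the bias $\beta\|G_j\|$. Stack $F,G$ into $E$, with bias vector $b'$. Take decoder $E^\top$ and $c_r=-E^\top b'$. Then

$$g(x)=\tau x+E^\top(-Ex-b')_+.$$

For $\gamma\sim\mathcal N(0,1)$, both $\Pr(\gamma>\beta)$ and $\mathbb E(\gamma-\beta)_+^2$ are at most $e^{-\beta^2/2}$. Since $\|E\|_{\rm op}\le1$ and $\|E\|_F^2\le d$, the bound follows from (3). ∎

Corollary 1 follows from Lemma 1(i) and (4).

We will also add networks. Rescale two networks so that $\|W_p\|=\|F\|_{\rm op}$ in each, and stack them. The result computes the sum of their predictors, with $N\le N_1+N_2$.

**Part 2: Memorizing without biases**

In Parts 2 and 3, $d/3\le D\le d$. The vectors $z_1,\dots,z_t$ are i.i.d. $\mathcal N(0,I_D)$ and form the rows of $Z$. The labels are i.i.d., independent of $Z$, and have sub-Gaussian norm at most an absolute constant.

**Lemma 2.** *There is an absolute $c_0>0$ such that, for $d^{3/2}\le t\le c_0d^2$, w.h.p. some bias-free network computes an even function with $f(z_i)=y_i$ for all $i$ and has $N\le C\sqrt t/d$.*

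*Proof.* We interpolate with a difference of two Euclidean norms. This reduces the task to fitting an ellipsoid, for which we adapt the identity-perturbation construction analyzed in [16].

*Directions.* Put $\omega_i=z_i/\|z_i\|$ and $\Theta_{ij}=(\omega_i\cdot\omega_j)^2$. Lemma 2.1 of [16] gives, with probability tending to one as $t\to\infty$,

$$\|\Theta-\mathbb E\Theta\|_{\rm op}\le C\left(1/D+\sqrt t/D+t/D^2\right).$$

Since $\mathbb E\Theta\succeq(1-1/D)I$, a small $c_0$ ensures $\|\Theta^{-1}\|_{\rm op}\le2$ w.h.p.

Let $\mathcal V$ be a $1/4$-net of the unit sphere, of size at most $9^D$. For each $v\in\mathcal V$, Markov's inequality gives $\|Zv\|_4^4\le6t$ with probability at least $1/2$. By Gaussian isoperimetry, with probability at least $1-e^{-3D}$ we can write $Zv=l+l'$ with $\|l\|_4^4\le6t$ and $\|l'\|^2\le6D$.

W.h.p. this holds throughout $\mathcal V$, and all $\|z_i\|^2\ge D/2$. Then $(v\cdot\omega_i)^2\le4(l_i^2+l_i'^2)/D$, so there are decompositions

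$$\big((v\cdot\omega_i)^2\big)_{i\le t}=A_v+A_v',\qquad\|A_v\|_2\le C\sqrt t/d,\qquad\|A_v'\|_1\le24.\tag{7}$$

The existence of (7) depends only on the directions. Condition on directions satisfying (7) and $\|\Theta^{-1}\|_{\rm op}\le2$, and fix such decompositions. The radii and labels retain their original law.

*The ellipsoid.* Let $\xi_i=y_i/\|z_i\|$ if $|y_i|\le\log d$ and $\|z_i\|^2\ge D/2$, and let $\xi_i=0$ otherwise. W.h.p. the first case holds for every $i$. The $\xi_i$ are i.i.d., have sub-Gaussian norm at most $C/\sqrt d$, and are bounded by $C\log d/\sqrt d$.

Set $\mu=\mathbb E\xi_i$ and $s=C_1\sqrt t/d$, with $C_1\ge1$ to be chosen. Define

$$\zeta_i=(\xi_i-\mu)/s,\qquad q_i=2\zeta_i+\zeta_i^2-\mathbb E\zeta_i^2.$$

For large $d$ we have $|\zeta_i|\le1$ and $|\mu|\le s$. Thus the $q_i$ are independent and centered, with sub-Gaussian norm at most $C/(s\sqrt d)$.

Put $\alpha=\Theta^{-1}q$ and $B=\sum_i\alpha_i\omega_i\omega_i^\top$, so that $\omega_i^\top B\omega_i=q_i$. For any fixed vector $a$, the variable $\alpha\cdot a$ has sub-Gaussian norm at most $C\|a\|/(s\sqrt d)$. Union bounds therefore give, w.h.p.,

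$$\|\alpha\|_\infty\le\frac{C\sqrt{\log d}}{s\sqrt d},\qquad\max_{v\in\mathcal V}|\alpha\cdot A_v|\le\frac{C\sqrt t}{sd}.$$

By (7) and $t\ge d^{3/2}$,

$$\|B\|_{\rm op}\le2\max_{v\in\mathcal V}|v^\top Bv|\le C\sqrt t/(sd)\le1$$

when $C_1$ is large enough. Hence $\Sigma=(1+\mathbb E\zeta_1^2)I+B$ satisfies $0\preceq\Sigma\preceq3I$ and $\omega_i^\top\Sigma\omega_i=(1+\zeta_i)^2$. It follows that

$$s\sqrt{z_i^\top\Sigma z_i}-(s-\mu)\|z_i\|=\|z_i\|\xi_i=y_i.\tag{8}$$

*The network.* For $w\sim\mathcal N(0,\Sigma)$, we have $\sqrt{z^\top\Sigma z}=\sqrt{\pi/2}\,\mathbb E|w\cdot z|$. The mean of the finite-dimensional vector $(ww^\top,|w\cdot z_1|,\dots,|w\cdot z_t|)$ lies in the convex hull of its range. By Carathéodory's theorem, it is reproduced by $O(d^2)$ points $w_j$ with probabilities $p_j$.

Use encoder rows $\pm\sqrt{p_j}\,w_j$, each with head weight $\sqrt{\pi p_j/2}$. This network is even and equals $\sqrt{z_i^\top\Sigma z_i}$ at each $z_i$. It has $\|W_p\|^2=\pi$ and $F^\top F=2\Sigma$. Repeat the construction with $I$ in place of $\Sigma$, and combine the two networks as in (8). The result has $N\le Cs$. ∎

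**Part 3: Memorizing with kinks in the tails**

**Lemma 3.** *Let $d\le t\le d^{3/2}$ and $\beta=\sqrt{30\log d}$. W.h.p. some network interpolates the labels, has $b_j\ge\beta\|F_j\|$ for all $j$, and has $N\le Ct\sqrt{\log d}/d^{3/2}$.*

*Proof.* Using one unit to isolate about $d/\log d$ points is an idea from [17], also used in [18]. To make the spectral norm small, we spread each such unit over a Hadamard system of signs.

By treating the positive and negative parts separately, we may assume $y_i\ge0$. Let $n$ be the largest power of two at most $D/(16\beta^2)$. Add fewer than $n$ fresh examples so that $n$ divides $t$. Condition on the labels, sort them in decreasing order, and split them into consecutive groups $G$ of size $n$. Let $Y_G$ be the largest label in $G$. Sorting gives, w.h.p.,

$$n\sum_GY_G^2\le n\max_iy_i^2+\sum_iy_i^2\le Ct.\tag{9}$$

Let $Z_G$ consist of the rows of $Z$ in $G$. W.h.p. all singular values of every $Z_G$ are at least $\sqrt D/2$, and $\|Z\|_{\rm op}^2\le9t$.

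For each group with $Y_G>0$, put $v_i=\beta(1+y_i/Y_G)\in[\beta,2\beta]$ for $i\in G$. For each column $\sigma$ of an $n\times n$ Hadamard matrix, define

$$w_{G,\sigma}=Z_G^{+}(\sigma_iv_i)_{i\in G},$$

where $Z_G^+$ is the pseudoinverse. Then $|w_{G,\sigma}\cdot z_i|=v_i$ for $i\in G$, and $\|w_{G,\sigma}\|\le4\beta\sqrt{n/D}\le1$.

For $i\notin G$, the point $z_i$ is independent of $w_{G,\sigma}$. Thus $|w_{G,\sigma}\cdot z_i|\le\beta$ for all such pairs, except with probability at most $2t^2d^{-15}$. Therefore

$$f(z)=\sum_G\frac{Y_G}{n\beta}\sum_\sigma\big(|w_{G,\sigma}\cdot z|-\beta\big)_+$$

interpolates the labels. The identity $(|u|-\beta)_+=(\beta+u)_++(\beta-u)_+-2\beta$ realizes $f$ with rows $\pm w_{G,\sigma}$ and biases $\beta$. Its head satisfies $\|W_p\|^2=2\sum_GY_G^2/(n\beta^2)$.

Finally, $\sum_\sigma\sigma\sigma^\top=nI$ and $Z_G^+Z_G^{+\top}\preceq16D^{-2}Z_G^\top Z_G$. Hence

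$$F^\top F\preceq8n\beta^2\sum_GZ_G^+Z_G^{+\top}\preceq\frac{128n\beta^2}{D^2}Z^\top Z\preceq\frac{Cn\beta^2t}{d^2}I.$$

Together with (9), this gives $N^2\le Ct^2/(nd^2)\le Ct^2\log d/d^3$. ∎

**Part 4: Uniform convergence**

Return to Assumption 1. Write $P$ and $P_t$ for population and sample averages. We consider functions of the form

$$f(x)=f(0)+\ell\cdot x+\sum_jp_j(w_j\cdot x-\beta_j)_+,\qquad\|w_j\|=1,\quad\beta_j\ge0.\tag{10}$$

For $M\ge1$, let $\mathcal H_M$ contain those with $|f(0)|\le M\sqrt d$, $\|\ell\|\le M$, $\sum_j|p_j|\le M$ and all $\beta_j\le\sqrt d$.

**Lemma 4.** *(a) $\mathbb E\sup_{h\in\mathcal H_M}\big|(P-P_t)|h-f^*|\big|\le CM\sqrt{d/t}$.*

*(b) W.h.p., for all unit vectors $w$ and all $\beta>0$,*

$$(P+P_t)(w\cdot x-\beta)_+\le\frac{20d}{t\beta}+6e^{-0.45\beta^2}.$$

*Proof.* (a) The constant and linear terms each have Rademacher complexity at most $M\sqrt{d/t}$. By contraction, the sum of units has complexity at most $4M\sqrt{d/t}$. Apply symmetrization and contraction to $|h-f^*|-|f^*|$, and use $\mathbb E\big|(P-P_t)|f^*|\big|\le2/\sqrt t$.

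(b) For a set $I$ of $s$ indices, $s^{-1/2}\sum_{i\in I}x_i$ is standard Gaussian. Put $u_s=\sqrt{2\log(e^2t/s)}$. The norm of this vector exceeds $\sqrt d+\sqrt{d+su_s^2}$ with probability at most $e^{-d/2-su_s^2/2}$. There are at most $(et/s)^s$ such sets. So, with probability at least $1-e^{-d/2}$, every nonempty $I$ satisfies

$$\Big\|\sum_{i\in I}x_i\Big\|\le2\sqrt{sd}+su_s.$$

Apply this to the set on which $w\cdot x_i>\beta$. We obtain

$$t\,P_t(w\cdot x-\beta)_+\le\big(2\sqrt{sd}-0.05\beta s\big)+s(u_s-0.95\beta)_+.$$

The first term is at most $20d/\beta$. Since $s=e^2te^{-u_s^2/2}$, the second is at most

$$e^2te^{-0.45\beta^2}\max_{a\ge0}ae^{-a^2/2}\le5te^{-0.45\beta^2}.$$

Finally, $P(w\cdot x-\beta)_+\le e^{-\beta^2/2}$. ∎

**Putting it together: the lower bound**

Extend the sample with fresh examples to size $t_0=\lfloor c_\epsilon t^*\rfloor$. An interpolant of the extended sample also interpolates the original one.

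For the NN, the minimum-norm linear interpolant $v\cdot x$ has $\|v\|\le C\sqrt{t_0/d}$ w.h.p. Two units realize it with $J=2\|v\|$. By (5), a trained NN has $N\le J\le C\sqrt{c_\epsilon}+d^{-2}$.

For the SAEs, let $z_i$ be the projection of $x_i$ onto a subspace of dimension $\lceil d/2\rceil$ orthogonal to all the $u_j$. The labels are sub-Gaussian and independent of these projections, so Lemmas 2 and 3 apply. For the symmetrized sample, $t\ge16d$ gives $S\succeq I/2$ w.h.p. Thus Proposition 1 applies to each choice of $\nu$.

Without biases, Lemma 2, Lemma 1(i) and (5) give $\Delta\le Cc_\epsilon+d^{-2}$. With biases, Lemma 3, Lemma 1(ii) and (5) give

$$\Delta\le Cc_\epsilon^2+(\kappa+1)d^{-14}+d^{-2}.$$

By (4), $N\le\epsilon$ when $c_\epsilon$ is small and $d$ is large. The Gaussian Poincaré inequality then gives $P|f-Pf|\le\epsilon$, so $\operatorname{err}(f)\ge\operatorname{err}_0-\epsilon$. This proves (a).

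**Putting it together: the upper bound**

With balanced weights, the target network has weight penalty at most $2$. For an SAE, place it beside an autoencoder with arbitrarily small $\Delta$, supplied by Lemma 1 with $f=0$. In all three rows, (5) gives $L_p\le3\eta$ and $\Delta\le3$. Consequently $N\le C$. Moreover, $\|W_p\|\|F\|_F$ is at most $C$ for the NN and at most $C\sqrt d$ for either SAE.

Write the trained predictor in the form (10). To do so, absorb units with $F_j=0$ into the constant, and apply $u_+=u+(-u)_+$ to units with $b_j>0$. This gives

$$p_j=W_{p,j}\|F_j\|,\qquad\beta_j=\frac{|b_j|}{\|F_j\|},\qquad\|\ell\|\le N,\qquad\sum_j|p_j|\le\|W_p\|\|F\|_F.$$

Both $f$ and $f^*$ are $C$-Lipschitz, and $P_t|f-f^*|\le\sqrt{3\eta}\le C$. Hence $|f(0)|\le C+CP_t\|x\|\le C\sqrt d$ w.h.p.

Suppose that deleting the units with $\beta_j>\beta_0$ leaves a function in $\mathcal H_M$, where $\beta_0$ and $M$ are deterministic. By Lemma 4 and Markov's inequality, with probability at least $1-\epsilon/2-o(1)$,

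$$\operatorname{err}(f)\le\sqrt{3\eta}+\frac{CM}\epsilon\sqrt{\frac dt}+\sum_{\beta_j>\beta_0}|p_j|\left(\frac{20d}{t\beta_j}+6e^{-0.45\beta_j^2}\right).\tag{11}$$

For the NN, take $\beta_0=\sqrt d$ and $M=C$. For the bias-free SAE, all $\beta_j$ vanish, so take $\beta_0=0$ and $M=C\sqrt d$. In both cases (11) proves (b).

For the SAE with biases, $1-\pi_j\ge\Pr(\gamma>\beta_j)\ge C^{-1}e^{-2\beta_j^2/3}$. Cauchy–Schwarz and (3) give

$$\sum_j|p_j|e^{-\beta_j^2/3}\le C\|W_p\|\Big(\sum_j(1-\pi_j)\|F_j\|^2\Big)^{1/2}\le C.\tag{12}$$

Choose $\beta_0^2=\frac13\log d$. By (12), we may take $M=Cd^{1/9}$. Also by (12), the exponential terms in (11) sum to at most $Ce^{-\beta_0^2/10}$. For the other tail terms, use $\sum_j|p_j|\le C\sqrt d$. Altogether,

$$\operatorname{err}(f)\le\sqrt{3\eta}+\frac{Cd^{1/9}}\epsilon\sqrt{\frac dt}+\frac{Cd^{3/2}}{t\sqrt{\log d}}+Cd^{-1/30}.$$

If $t\ge C_\epsilon d^{3/2}/\sqrt{\log d}$, the third term is at most $C/C_\epsilon$, and the second and fourth tend to zero. This proves (b). ∎

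# B Proofs for the purely supervised setting

**Proof of Theorem 2.** Each of the $2d$ atoms has probability $1/(4d)$. For $t\ge64d\log d$, a Chernoff bound shows that w.h.p. each has empirical mass at least $1/(8d)$, and at least $t/4$ examples are Gaussian.

(a) Extend the Gaussian examples to $\lfloor c_\epsilon d^2\rfloor$ examples. Apply Lemma 2 to their coordinates $z_2,\dots,z_D$, with labels $|z_1|$, to obtain an even function $f_0$. Then

$$f_0(z_2,\dots,z_D)-f_0(z_2',\dots,z_D')$$

fits the Gaussian examples and vanishes on every atom. It therefore interpolates the sample, with $N^2\le Cc_\epsilon$. By the second statement of Lemma 1(i), every trained SAE satisfies

$$J\le2d+Cc_\epsilon+d^{-2}.\tag{13}$$

Suppose first that $\eta\le c_\epsilon R^2/d^2$. Let $\nu'$ put mass $1/(8d)$ on each atom. It is symmetric, satisfies $\nu'\le\nu$, and has second-moment matrix $S'=\frac{R^2}{2d}I$. Since $\kappa=1/\eta$, we have $\kappa S'\succeq2I$ and $\operatorname{tr}(\kappa S')^{-1}\le2c_\epsilon$. Replacing $\nu$ by $\nu'$ can only decrease $J$. By (13), the quantity $\Delta$ for $\nu'$ is at most $Cc_\epsilon+d^{-2}$. Thus (4) gives $N\le\epsilon$.

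Suppose instead that $\eta\ge d^2$. Comparing with the same network with $W_p=0$ gives

$$\tfrac12\|W_p\|^2\le P_ty^2/\eta+d^{-2}\le C/d^2$$

w.h.p. By (13), $\|F\|_F^2\le Cd$. Hence $N\le C/\sqrt d\le\epsilon$.

In either case, the Poincaré inequality on the Gaussian component gives

$$\operatorname{err}(f)\ge\tfrac12\Big(\min_c\mathbb E\big||\gamma|-c\big|-\epsilon\Big)\ge\tfrac12(0.47-\epsilon)\ge\tfrac15.$$

(b) Comparing with the four-unit target gives $\|W_p\|\|F\|_F\le5$ and $L_p\le5\eta$. Each atom has empirical mass at least half its probability, so the atoms contribute at most $2\sqrt{5\eta}$ to the test error. Lemma 4(a), applied to the Gaussian examples, bounds the remaining contribution by $C\sqrt\eta+C\epsilon^{-1}\sqrt{d/t}$ with probability at least $1-\epsilon/2$. ∎

**Proof of Proposition 2.** Define $J$ using the modified penalty, and let $J_{\min}$ be its infimum over networks with $W_p=0$. Copying the input shows that $J_{\min}\le2d$. After rescaling its units, the target network can be placed beside any autoencoder at an additional cost of at most $2\rho$. Every trained SAE therefore satisfies

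$$L_p/\eta+J\le J_{\min}+3\rho.$$

Deleting its head shows that $J\ge J_{\min}+\frac12\rho^2\|W_p\|^2$. It follows that

$$L_p\le3\rho\eta,\qquad\|W_p\|^2\le6/\rho,\qquad\|F\|_F^2\le2J\le4d+6\rho.$$

These are the stated bounds. When $\rho=d$, the product $\|W_p\|\|F\|_F$ is at most $8$, so the NN case of (11) applies with $d\eta$ in place of $\eta$. ∎
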